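# Combining Forecasts after Repeated Communication: an $n^{1/t}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information a decision-maker can recover from experts who talk to each other before reporting. Bayesian experts exchange forecasts for $t$ rounds on an undirected network, and the decision-maker combines their final reports. For every fixed $t\ge2$, the reports of $n$ experts are worth of order $n^{1/t}$ original forecasts in the worst case. This much can be secured without knowing the network, by following the most confident expert when he is confident enough and taking the simple average otherwise. On some networks no rule does better, up to a constant factor, even with full knowledge of the network. For one round, the worst-case value is $4\sqrt n+O(1)$. Experts who average naively preserve this square-root value at every horizon, so rational deliberation can destroy far more information than naive deliberation.

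*JEL Classification:* C44, C53, D83, D85.

*Keywords:* forecast combination, networks, Bayesian learning, robust aggregation, information confounding.

## 1. Introduction

A decision-maker who consults many experts hopes that their errors will cancel. Experts, however, usually talk to each other first, so each report is already a combination of several forecasts. Fernandes (2024) models this with one round of Bayesian updating on a network and shows that the simple average of the reports can be very inefficient. That finding concerns one rule and one round. It leaves open whether the information is lost or only badly weighted, and whether further discussion repairs the damage.

An example shows that information can be lost. Take $k$ central experts who all talk to each other, and give each of them $k$ followers who talk to nobody else. After one round, everyone reports the average forecast in his neighborhood. Suppose that every follower's initial forecast rises by one unit and every central expert's falls by one unit. No report changes, although the mean forecast rises by almost one unit. For $k=100$, the best combination of the $10{,}100$ reports is as accurate as the average of about $396$ original forecasts.

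In this example a second round restores everything, because the central experts then learn the overall mean. On any connected network, each expert's accuracy weakly improves in every round and eventually reaches the full-information level. One might therefore expect the first round to be the worst time to consult the group.

The main result shows otherwise. After $t\ge2$ rounds, the reports of $n$ experts are always worth at least $n^{1/t}$ original forecasts. On some networks they are worth no more than a constant multiple of this, where the constant depends only on $t$. For large groups, the worst-case value thus falls from a square root of $n$ to a cube root, then to a fourth root, and so on. The experts are unbiased, equally precise, truthful and fully rational, and every link works in both directions.

The guarantee requires no knowledge of the network. The decision-maker only asks each expert for a variance along with the forecast. The matching impossibility applies to a decision-maker who knows the whole network and may use any rule. Reported confidence is therefore a complete substitute for network data, as far as the worst-case rate is concerned.

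Two further results complete the analysis. For one round, we give a sharp bound in terms of the independence number of the network, and it extends to naive experts at every horizon. We also show that, with the horizon chosen adversarially, the value of the reports still tends to infinity with $n$, but more slowly than any power of $n$.

## 2. Literature review and contribution

The theory of forecast combination begins with Bates and Granger (1969). Winkler (1981) treats dependent Gaussian forecasts, and Clemen and Winkler (1985) measure their value by an equivalent number of independent sources. We use the same kind of measure. Work on robust aggregation, such as Arieli, Babichenko and Smorodinsky (2018) and Levy and Razin (2022), asks what can be achieved when the dependence is unknown.

Our starting point is Fernandes (2024), where the dependence comes from a communication network. That paper computes the variance of the simple average after one round. It shows that regular networks are efficient and that, on large stars, the simple average is worth about four forecasts. Its list of open directions includes repeated communication, optimal aggregation when the network is known, and robustness when it is unknown. We settle the worst-case rate for these three problems together, in that paper's symmetric environment.

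The process of repeated Bayesian updating used here is that of DeMarzo, Vayanos and Zwiebel (2003) and Mossel, Olsman and Tamuz (2016). They prove that all agents reach the full-information estimate, and the latter bound the number of rounds by $2n$ times the diameter. For the averaging rule of DeGroot (1974), Golub and Jackson (2010) characterize when the limiting consensus is accurate. Bullo, Fagnani and Franci (2020) do the same for the simple average after finitely many rounds. These papers do not study the best use of the reports at an intermediate date.

The mechanism behind our impossibility result is *information confounding*: several sources share an influence that the observer cannot see (Eyster and Rabin, 2014). The closest work is Dasaratha and He (2019), who show that confounding can waste almost all information when Gaussian agents act once, in sequence. Kearns, Roth and Ryu (2025), Pal (2026) and Bateni et al. (2026) obtain related bounds for least-squares learners on directed acyclic graphs.

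In those models information travels in one direction. Here, an expert who influences many others also hears back from them, and the decision-maker polls him too. This reciprocity is the source of the $n^{1/t}$ guarantee. It is also the main obstacle to proving that the guarantee is tight, since every expert must be confounded in every round, and then the decision-maker as well.

## 3. Model

*Forecasts.* Experts $N=\{1,\dots,n\}$ hold initial forecasts $x=(x_1,\dots,x_n)'$ of a quantity $\theta\in\mathbb R$. Given $\theta$, the vector $x$ is normal with mean $\theta\mathbf 1$, common variance $\sigma^2$ and common correlation $\rho\in[0,1)$. Everyone has a flat prior on $\theta$. We write $e_i$ for a coordinate vector, $\mathbf 1_F$ for the indicator of $F\subseteq N$, and $\|\cdot\|$ for the Euclidean norm.

*Communication.* The network $G$ is undirected and connected. Its adjacency matrix $A$ has unit diagonal, so the neighborhood $N_i$ contains $i$, and $d_i=|N_i|$. In each round, all experts simultaneously tell their neighbors their current posterior means. Experts know $G$, remember what they have heard, and apply Bayes' rule. With one round, this is the model of Fernandes (2024).

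*Posterior assessments.* If $\langle a,\mathbf 1\rangle=1$, then $\langle a,x\rangle$ is unbiased and has variance $\sigma^2[\rho+(1-\rho)\|a\|^2]$. We say that it is *worth* $1/\|a\|^2$ forecasts, so that the average of $k$ initial forecasts is worth $k$.

Consider an observer who knows $\langle a,x\rangle$ for all $a$ in a subspace $V$. His posterior mean is the unbiased combination of least variance. If $w$ is the orthogonal projection of $\mathbf 1$ onto $V$, this combination is $\langle w,x\rangle/\|w\|^2$, and it is worth $\|w\|^2$ forecasts. The whole process is therefore described by
$$
V_i(0)=\operatorname{span}\{e_i\},\qquad V_i(s+1)=V_i(s)+\operatorname{span}\{w_j(s):j\in N_i\},
$$
where $w_i(s)$ is the projection of $\mathbf 1$ onto $V_i(s)$. Let
$$
p_i(s)=\|w_i(s)\|^2=\langle w_i(s),\mathbf 1\rangle .
$$
After $s$ rounds, expert $i$ has posterior mean and variance
$$
\tilde\theta_i(s)=\frac{\langle w_i(s),x\rangle}{p_i(s)},\qquad \tilde\sigma_i^2(s)=\sigma^2\Big[\rho+\frac{1-\rho}{p_i(s)}\Big].
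$$

*The decision-maker.* She observes the final reports $\tilde\theta_1(t),\dots,\tilde\theta_n(t)$, and possibly the final variances, but not the earlier rounds. The variances are not random, so they add nothing if she knows $G$.

## 4. Main Results

Appendix A proves the results of this section, using lemmas that are proved in Appendix B.

### 4.1. The Value of Combined Forecasts

**Definition 1.** The *value* $E_t(G)$ of the reports is the squared norm of the projection of $\mathbf 1$ onto $\operatorname{span}\{w_i(t):i\in N\}$. The *worst-case value* $E_t^*(n)$ is the infimum of $E_t(G)$ over connected networks with at least $n$ experts.

A decision-maker who knows $G$ has posterior variance
$$
\sigma^2\Big[\rho+\frac{1-\rho}{E_t(G)}\Big].
$$
As in any Gaussian location problem, this is also her minimax mean squared error over all estimators, linear or not. The initial forecasts have value $n$.

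**Theorem 1.** *There is an absolute constant $C$ such that, for all $t\ge2$ and $n\ge2$,*
$$
n^{1/t}\;\le\;E_t^*(n)\;\le\;2^{Ct^2}\,n^{1/t}.
$$
*The lower bound is achieved by a rule that uses the reported means and variances, but not the network.*

The next two subsections establish the two inequalities.

### 4.2. A Rule That Ignores the Network

Let $\tau=\max\{t,2\}$ and $P(t)=\max_ip_i(t)$. A decision-maker who knows $\sigma$ and $\rho$ can read each $p_i(t)$ from the reported variance.

**Definition 2 (Confidence rule).** If $P(t)\ge n^{1/\tau}$, adopt the report of an expert with the smallest variance. Otherwise, take the simple average of all reports.

The simple average is worth $1/Q_t(G)$ forecasts, where
$$
Q_t(G)=\Big\|\frac1n\sum_i\frac{w_i(t)}{p_i(t)}\Big\|^2 .
$$
For $t=1$, this is the statistic $Q$ of Fernandes (2024).

**Proposition 1.** *For every network and every $t\ge1$, we have $Q_t(G)\le P(t)^{\tau-1}/n$. Consequently, the confidence rule is unbiased and is worth at least $\max\{P(t),n^{1/\tau}\}$ forecasts.*

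The simple average fails only when some initial forecast reaches many poorly informed experts. To reach them in a few rounds, it must pass through an expert with many links. That expert is well informed, and his reported variance reveals it.

### 4.3. Networks That Attain the Bound

Fix integers $t\ge2$ and $m\ge1$, and set
$$
K=6\cdot2^{20t},\qquad M_k=K^{t-k}m\quad\text{for integers }k\le t .
$$
Labels are built from $b=(b_2,\dots,b_t)\in\{0,1\}^{t-1}$, bits $c_j\in\{0,1\}$, and indices $a_j\in\{1,\dots,M_{j-1}\}$.

**Definition 3.** The network $G_{t,m}$ consists of a hierarchy and a family of chains.

1. *Levels.* For $1\le\ell\le t$, level $\ell$ has one expert for each label $(b;a_1,\dots,a_\ell;c_{\ell+1},\dots,c_t)$. The $M_{\ell-1}$ experts whose labels agree except in $a_\ell$ form a *team*.

2. *Mirrors and parents.* For $\ell\ge2$, each team is completely linked to its *mirror team*, obtained by flipping $b_\ell$. Each of its members is also linked to the two *parents* $(b;a_1,\dots,a_{\ell-1};c_\ell,c_{\ell+1},\dots,c_t)$, where $c_\ell\in\{0,1\}$.

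3. *Chains.* For each label $(b;c_1,\dots,c_t)$ there is a copy of the following chain. It has layers $X_0,\dots,X_{6t+1}$ with $|X_y|=M_{-y}$. Each layer is a clique, and consecutive layers are completely linked, with one exception. Call $y$ *special* if $y\in\{2t,2t+2,\dots,6t\}$. For special $y$, split $X_{y-1}$ into halves $Y_1,Y_2$ and $X_y$ into thirds $Z_1,Z_2,Z_3$. Delete the links between $Y_1$ and $Z_2$, and those between $Y_2$ and $Z_1$.

4. *Attachment.* The level-1 expert $(b;a_1;c_2,\dots,c_t)$ is linked to all of layer $X_0$ in the two chains $(b;c_1,c_2,\dots,c_t)$, where $c_1\in\{0,1\}$.

There are no other links.

Each expert in a layer $X_0$ or in a level $\ell<t$ is linked to exactly one team in the next level, whose members we call his *children*. The parent links follow the pattern of the graphs of Diestel and Leader (2001).

**Proposition 2.** *The network $G_{t,m}$ is connected and has at least $m^t$ experts. For an absolute constant $C$,*
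$$
E_t(G_{t,m})\le2^{Ct^2}m .
$$

For fixed $t$, the chains contain of order $m$ experts, and each level multiplies their audience by a factor of order $m$. The difficulty is that information also flows back. A parent hears from about $m$ children, each of whom has about $m$ sources of his own. If he could remove what the children have in common, his forecast would be worth about $m^2$.

The mirror team prevents this in the children's first updated messages, and the second parent prevents it afterwards. Because sizes grow toward the chains, each round brings every expert a block of forecasts much larger than all he has met before. Each group of neighbors then sends messages dominated by a common block that the listener cannot subtract. As a result, nobody's forecast is worth more than a multiple of $m$.

The special layers serve a different purpose. Without them, the decision-maker could try to read the common blocks from the reports of the chain experts and then subtract them from the other reports. Each special layer distorts the final report of exactly one layer of its chain. These distortions make it possible to raise every initial forecast in the hierarchy by one unit, and to compensate within the chains, without changing any final report.

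### 4.4. One Round and Naive Experts

Let $\alpha$ be the largest number of experts no two of whom are linked.

**Proposition 3.** *For every network with $n$ experts,*
$$
E_1(G)\;\ge\;\frac{4\sqrt\alpha}{(1+\sqrt\alpha)^2}\,n\;\ge\;4\sqrt n-8 .
$$
*The first inequality is an equality for the networks of the introductory example. Hence $|E_1^*(n)-4\sqrt n|\le8$.*

Call experts *naive* if in every round they replace their forecast by the average of the current forecasts in their neighborhood, as in DeGroot (1974). The value of their reports is defined as in Definition 1.

**Corollary 1.** *After any number $t\ge1$ of rounds, the reports of naive experts have value $E_1(G)$. Thus, for each $t\ge3$, there are arbitrarily large connected networks on which the reports of $n$ naive experts have value at least $4\sqrt n-8$, while those of $n$ Bayesian experts have value at most $2^{Ct^2}n^{1/t}$.*

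Naive experts apply the same linear map in every round, and it erases nothing after the first. Bayesian experts keep changing their weights, and each keeps only the combination that is best for himself. On the networks $G_{t,m}$ with $t\ge3$ and $m$ large, a decision-maker who knows the network would rather poll them after one round than after $t$.

### 4.5. Arbitrary Horizons

The bound $n^{1/t}$ is weak when $t$ is large. In that case some expert must be well informed.

**Proposition 4.** *On every connected network, $P(t)\ge\frac14\min\{n,\lfloor t^{1/3}\rfloor\}$.*

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for all large $n$,*
$$
c\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\;\le\;\inf_{t\ge1}E_t^*(n)\;\le\;\exp\!\big(C(\log n)^{2/3}\big).
$$
*The confidence rule achieves the lower bound. Its variance therefore converges to the full-information limit $\sigma^2\rho$ as $n\to\infty$, uniformly over connected networks and horizons.*

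## 5. Conclusion

Communication among rational experts makes each of them more accurate, yet it can make their reports jointly much less informative. After $t\ge2$ rounds the worst-case value of $n$ reports is of order $n^{1/t}$, and knowledge of the network does not improve this rate. Asking the experts how confident they are is enough to attain it.

These are worst-case statements. The networks $G_{t,m}$ are very large and carefully designed, and the constant $2^{Ct^2}$ has not been optimized. The gap in Corollary 2 remains open. So do the value of the reports on random networks and the best guarantee for a decision-maker who sees neither the network nor the variances.

## Appendix A. Proofs of main results

**Proof of Theorem 1.** The lower bound is Proposition 1. For the upper bound, apply Proposition 2 with $m=\lceil n^{1/t}\rceil\le2n^{1/t}$. ∎

**Proof of Proposition 1.** Write $p_i=p_i(t)$, and let $w_{ij}$ be the $j$th coordinate of $w_i(t)$. Let $B_j$ be the set of experts within distance $t$ of $j$. By Lemma 1(i) and the Cauchy–Schwarz inequality,
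$$
n^2Q_t=\sum_j\Big(\sum_{i\in B_j}\frac{w_{ij}}{p_i}\Big)^2\le\sum_j\Big(\sum_{i\in B_j}\frac1{p_i}\Big)\Big(\sum_i\frac{w_{ij}^2}{p_i}\Big)\le n\max_j\sum_{i\in B_j}\frac1{p_i}.
$$
The last step uses $\sum_jw_{ij}^2=p_i$.

Every degree satisfies $d_i=p_i(1)\le P(t)$. If $t=1$, the final sum is therefore at most $P(t)$. If $t\ge2$, every $i\in B_j$ is the end of a walk $j=j_0,j_1,\dots,j_t$ with $j_{r+1}\in N_{j_r}$. By Lemma 1(ii), $p_{j_t}(t)\ge p_{j_{t-1}}(t-1)\ge d_{j_{t-1}}$. Hence
$$
\sum_{i\in B_j}\frac1{p_i}\le\sum_{j_1,\dots,j_{t-1}}\;\sum_{j_t\in N_{j_{t-1}}}\frac1{d_{j_{t-1}}}\le P(t)^{t-1}.
$$
This proves the bound on $Q_t$.

If $P(t)\ge n^{1/\tau}$, the rule is worth $P(t)$. Otherwise it is worth $1/Q_t\ge n/P(t)^{\tau-1}>n^{1/\tau}>P(t)$. The choice between the two cases is not random, so the rule is unbiased. ∎

**Proof of Proposition 2.** Level $t$ contains at least $M_0\cdots M_{t-1}\ge m^t$ experts. Each chain is connected. For fixed $b$, every expert in the hierarchy has a path to some chain, and every level-$t$ expert has a path to all chains with that $b$. Mirror links change any one coordinate of $b$. So the network is connected.

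Let $\Lambda$ be the total number of experts in the $2^{2t-1}$ chains. Then $\Lambda\le2^{2t}K^{7t+1}m=2^{O(t^2)}m$. All implied constants in this proof are absolute. We construct a vector $u$, equal to zero on the hierarchy, such that $\|u\|^2\le2^{O(t^2)}m$ and $v=\mathbf 1-u$ satisfies
$$
\langle w_i(t),v\rangle=0\quad\text{for every expert }i. \tag{1}
$$
By Lemma 1(iv), this proves the proposition.

*Step 1: the reports of the hierarchy.* Let $H_y$ be the union of the layers $X_y$ of all chains. For $y=0,\dots,t-1$ in turn, we choose a constant value $u_y$ for $u$ on $H_y$. Let $u^{<y}$ denote the restriction of $u$ to $H_0\cup\dots\cup H_{y-1}$.

Take $i$ in level $\ell=t-y$, and write $w=w_i(t)$. By Lemma 1(i), $w$ vanishes on all layers beyond $y$. So (1) reads
$$
u_y\,\langle w,\mathbf 1_{H_y}\rangle=p_i(t)-\langle w,u^{<y}\rangle. \tag{2}
$$
The automorphisms listed in Appendix B act transitively on level $\ell$ and preserve each $H_y$. Thus (2) is the same equation for every expert in that level.

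Lemma 4 gives a set $D=D_i(t)\subseteq H_y$ with $\|w-\mathbf 1_D\|\le2^{-4t}\sqrt{|D|}$ and $|H_y|/|D|=2^{2t-1-\ell}\le2^{2t-2}$. It follows that
$$
p_i(t)\le2|D|,\qquad \langle w,\mathbf 1_{H_y}\rangle\ge|D|-2^{-4t}\sqrt{|D||H_y|}\ge|D|/2 .
$$
So (2) has a solution, and it satisfies
$$
|u_y|\sqrt{|H_y|}\le4\sqrt\Lambda+2^{t+1}\|u^{<y}\| .
$$
After $t$ such steps, $\|u^{<t}\|^2\le2^{O(t^2)}m$. Equation (1) now holds throughout the hierarchy, whatever values $u$ takes on the layers $y\ge t$.

*Step 2: the reports of a chain.* Fix a chain, and let $h_y$, $\hat h_y$ and $g(r)$ be as in Lemma 2. For $r\le t$, the vector $g(r)$ is supported on the hierarchy and on layers $y\le t-2$ of other chains. Hence $\gamma_r=\langle g(r),v\rangle$ is already determined, and $\gamma_r=0$ for $r\le0$. Lemmas 2 and 4, applied to an expert in $X_0$, give $\|g(r)\|^2\le2\Lambda$. Since $g(r)$ is a projection of $\mathbf 1$,
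$$
|\gamma_r|\le\|g(r)\|^2+\|g(r)\|\,\|u^{<t}\|\le2^{O(t^2)}m .
$$
Put $S_y=\langle h_0+\dots+h_y,v\rangle$, with $S_y=0$ for $y<0$. The numbers $S_0,\dots,S_{t-1}$ are also determined, and they obey the same bound.

By Lemma 2, condition (1) for the experts in layer $y-t$ is
$$
S_{y-1}+\langle\hat h_y,v\rangle-S_{y-2t-1}+\gamma_{2t-y}=0,\qquad t\le y\le7t+1. \tag{3}
$$
For $y=t,t+1,\dots$ in turn, prescribe
$$
\begin{aligned}
&S_y=S_{y-2t-1}-\gamma_{2t-y}&&\text{if $y$ is not special},\\
&S_y=0\quad\text{and}\quad\langle\hat h_y,v\rangle=S_{y-2t-1}-S_{y-1}&&\text{if $y$ is special}.
\end{aligned}
$$
These prescriptions imply (3), because $\hat h_y=h_y$ in the first case and $\gamma_{2t-y}=0$ in the second. Each prescribed $S_y$ is zero, one of $S_0,\dots,S_{t-1}$, or one of the numbers $-\gamma_r$. So all prescribed values are at most $2^{O(t^2)}m$ in absolute value.

*Step 3: realizing the prescribed values.* The chain ends at layer $6t+1$, so $S_y$ must be constant from there on. The $2t+1$ special indices $2t,2t+2,\dots,6t$ represent every residue modulo the odd number $2t+1$. Once the recursion sets $S_y=0$ at a special index, it keeps that residue class at zero. Hence $S_y=0$ for all $y\ge6t$, as required.

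On a layer $y\ge t$ that is not special, let $v$ be the constant $(S_y-S_{y-1})/|X_y|$. On a special layer, let $v$ equal $\beta$ on $Z_1\cup Z_2$ and $\beta'$ on $Z_3$. Then
$$
\langle h_y,v\rangle=\tfrac13(2\beta+\beta')|X_y|,\qquad\langle\hat h_y,v\rangle=\tfrac49(\beta+\beta')|X_y| .
$$
This system is invertible, so both prescribed values can be met. Since $|X_y|\ge m$, every entry of $v$ chosen here is at most $2^{O(t^2)}$ in absolute value.

Doing this in every chain gives (1), with $\|u\|^2\le\|u^{<t}\|^2+2^{O(t^2)}\Lambda=2^{O(t^2)}m$. ∎

**Proof of Proposition 3.** The vectors $w_i(1)$ are the rows of $A$. Let $v$ be the projection of $\mathbf 1$ onto $\ker A$, so that $n-E_1(G)=\|v\|^2=\langle v,\mathbf 1\rangle$. We may assume $v\ne0$. Write $v=v_+-v_-$ for its positive and negative parts, with coordinate sums $\mu_+>\mu_-$.

The theorem of Motzkin and Straus (1965) states that $z'Az\ge\langle z,\mathbf 1\rangle^2/\alpha$ for every $z\ge0$. Since $Av_+=Av_-$ and $A$ is symmetric,
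$$
\mu_+^2/\alpha\le v_+'Av_+=v_+'Av_-=v_-'Av_-\le\mu_-^2 .
$$
Also $\|v\|^2\ge(\mu_++\mu_-)^2/n$. Therefore
$$
n-E_1(G)=\frac{\langle v,\mathbf 1\rangle^2}{\|v\|^2}\le n\Big(\frac{\mu_+-\mu_-}{\mu_++\mu_-}\Big)^2\le n\Big(\frac{\sqrt\alpha-1}{\sqrt\alpha+1}\Big)^2,
$$
which is the first inequality. The resulting bound decreases in $\alpha$. At $\alpha=n$ it equals $4\sqrt n\,(1-1/(1+\sqrt n))^2\ge4\sqrt n-8$.

In the introductory example, $n=k^2+k$ and $\alpha=k^2$. The vector equal to $1$ on followers and $-1$ on central experts lies in $\ker A$. So $E_1(G)\le n-(k^2-k)^2/n=4k^2/(k+1)$, which matches the lower bound. For general $n$, taking $k=\lceil\sqrt n\rceil$ gives $E_1^*(n)\le4\sqrt n+4$. ∎

**Proof of Corollary 1.** Naive experts report $T^tx$, where $T=\operatorname{diag}(d_i)^{-1}A$. The matrix $T$ is similar to a symmetric matrix, so $\ker T^t=\ker T=\ker A$. Hence $T^t$ and $A$ have the same row space. The comparison follows from Propositions 2 and 3, since $m\le n^{1/t}$ in $G_{t,m}$. ∎

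**Proof of Proposition 4.** We look for a stretch of rounds with little progress, a device used by Aaronson (2005) and by Kearns, Roth and Ryu (2025). Let $k=\min\{n,\lfloor t^{1/3}\rfloor\}$, and suppose that $P(t)<k/4$. Divide the first $k^3$ rounds into $k^2$ intervals of length $k$. Since $P$ is nondecreasing, one interval $[s,s+k]$ has $P(s+k)-P(s)<1/(4k)$.

Choose $i$ with $p_i(s)=P(s)$. By connectivity, at least $k$ experts $j$ lie within distance $k$ of $i$. For each of them, apply Lemma 1(ii) along a walk of length $k$ from $i$ to $j$, allowing self-loops. The triangle and Cauchy–Schwarz inequalities give
$$
\|w_j(s+k)-w_i(s)\|^2\le k\,\big(p_j(s+k)-p_i(s)\big)<\tfrac14 .
$$
The $j$th coordinate of $w_j(s+k)$ is $1$, so that of $w_i(s)$ exceeds $1/2$. Thus $p_i(s)>k/4$, a contradiction. ∎

**Proof of Corollary 2.** If $t\le\log n/\log\log n$ and $n$ is large, then $n^{1/\tau}\ge\log n$. For larger $t$, Proposition 4 bounds $P(t)$ from below. In both cases Proposition 1 gives the lower bound. For the upper bound, take $t=\lceil(\log n)^{1/3}\rceil$ in Theorem 1. ∎

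## Appendix B. Auxiliary Lemmas

**Lemma 1.** *On any network:*

*(i) $w_i(1)=\mathbf 1_{N_i}$. The vector $w_i(s)$ has $i$th coordinate $1$ and vanishes at distance greater than $s$ from $i$.*

*(ii) If $j\in N_i$, then $\|w_i(s+1)-w_j(s)\|^2=p_i(s+1)-p_j(s)$.*

*(iii) An automorphism $\varphi$ of $G$, acting by permuting coordinates, maps $w_i(s)$ to $w_{\varphi(i)}(s)$.*

*(iv) If $\langle w_i(t),\mathbf 1-u\rangle=0$ for all $i$, then $E_t(G)\le\|u\|^2$.*

*Proof.* The space $V_i(1)$ is spanned by the $e_j$ with $j\in N_i$. The support claim and (iii) follow by induction on $s$. The $i$th coordinate is $1$ because $\mathbf 1-w_i(s)$ is orthogonal to $e_i$. For (ii), $w_j(s)\in V_i(s+1)$, so $\langle w_i(s+1),w_j(s)\rangle=\langle\mathbf 1,w_j(s)\rangle=p_j(s)$. In (iv), $\mathbf 1$ and $u$ have the same projection onto the span of the $w_i(t)$. ∎

Lemmas 2 and 4 concern $G_{t,m}$. The following maps are automorphisms of this network, where a change of a coordinate applies to every expert or chain whose label has that coordinate:

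- flipping one $b_j$ or one $c_j$;
- permuting the values of $a_1$;
- for $j\ge2$, permuting the values of $a_j$ only among labels with a given value of $b_j$;
- permuting the members of one layer $X_y$ with $y\le2t-2$.

For the third map, note that the only links that change $b_j$ are the mirror links of level $j$, and these do not depend on $a_j$.

Fix a chain. Let $h_y=\mathbf 1_{X_y}$, with $h_y=0$ if there is no layer $y$. Let $\hat h_y=h_y$ if $y$ is not special. For special $y$, let
$$
\hat h_y=\tfrac23\mathbf 1_{Z_1}+\tfrac23\mathbf 1_{Z_2}+\tfrac43\mathbf 1_{Z_3}.
$$
This is the projection of $h_y$ onto the span of $\mathbf 1_{Z_1\cup Z_3}$ and $\mathbf 1_{Z_2\cup Z_3}$. The weights are those of the diamond example in Dasaratha and He (2019). The recursion (5) below adapts the one that Mossel, Olsman and Tamuz (2016) use on trees.

Let $U(r)$ be the span of the restrictions, to the complement of the chain, of the vectors $w_j(r')$ with $j$ a child of $X_0$ and $0\le r'<r$. These spaces increase with $r$. Let $g(r)$ be the projection of $\mathbf 1$ onto $U(r)$, so that $g(r)=0$ for $r\le0$.

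**Lemma 2.** *For $2\le s\le t$, every expert $i\in X_q$ has $w_i(s)=W_q(s)$, where*
$$
W_q(s)=\sum_{y=q-s}^{q+s-1}h_y+\hat h_{q+s}+g(s-q).
$$

*Proof.* Define $W_q(0)$ and $W_q(1)$ by the same formula. For $i\in X_q$ we have $W_q(0)=\hat h_q\in V_i(1)$.

*Step 1: the first round.* We claim that $W_y(1)\in V_i(2)$ for every layer $y$ with $|y-q|\le1$. There are three cases.

- If neither $y$ nor $y+1$ is special, every $j\in X_y$ has $w_j(1)=W_y(1)$, and $N_i$ meets $X_y$.
- If $y$ is special, every $j\in Z_3$ has $w_j(1)=W_y(1)$, and $Z_3\subseteq N_i$.
- If $y+1$ is special, the members of the half $Y_k$ of $X_y$ have $w_j(1)=h_{y-1}+h_y+\mathbf 1_{Z_k\cup Z_3}$. For $q\in\{y-1,y\}$, the space $V_i(2)$ contains both of these vectors and $h_{y-1}+h_y$. For $q=y+1$, it contains one of them and every vector supported on $X_{y+1}$. Either way it contains $W_y(1)$.

We now argue by induction on $s$, for all layers together.

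*Step 2: layer $0$.* For $i\in X_0$ we show in addition that
$$
V_i(s)=\operatorname{span}\big(\{e_j:j\in X_0\cup X_1\}\cup\{h_2,\dots,h_s\}\big)\oplus U(s). \tag{4}
$$
This holds for $s=1$. Consider the vectors $w_j(s-1)$ added in round $s\ge2$. Those from $X_0$ equal $w_i(s-1)$ and add nothing. Those from $X_1$ equal $h_0+\dots+h_s+g(s-2)$, since no index up to $t$ is special, and they add $h_s$. For a child $j$, Lemma 1(i) and (iii) show that the restriction of $w_j(s-1)$ to the chain is a combination of $h_0,\dots,h_{s-2}$. So the children enlarge $U(s-1)$ to $U(s)$. This proves (4), and projecting $\mathbf 1$ gives $w_i(s)=W_0(s)$.

*Step 3: layers $q\ge1$.* Direct substitution gives
$$
W_q(s)=W_{q-1}(s-1)+W_{q+1}(s-1)-W_q(s-2). \tag{5}
$$
In the last layer, the final two terms cancel. By Step 1 and the induction hypothesis, (5) shows that $W_q(s)\in V_i(s)$.

It remains to check that $\mathbf 1-W_q(s)$ is orthogonal to each $w_j(r)$ with $j\in N_i$ and $r<s$. Outside the chain, $w_j(r)$ restricts to an element of $U(s-q)$, which is orthogonal to $\mathbf 1-g(s-q)$. Inside the chain, $w_j(r)$ is supported on layers $q-s,\dots,q+s$. The vector $\mathbf 1-W_q(s)$ vanishes on all of these but the last, where it equals $h_{q+s}-\hat h_{q+s}$. That difference is zero unless $q+s$ is special. If it is special, the restriction of $w_j(r)$ to that layer is $0$, $\hat h_{q+s}$ or some $\mathbf 1_{Z_k\cup Z_3}$, and each is orthogonal to the difference. ∎

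**Lemma 3.** *Let $F_1,\dots,F_J$ be disjoint nonempty sets, let $f_1,\dots,f_J$ be vectors, and let $0<\delta\le1/10$. Suppose that*
$$
\sum_j\frac{\|f_j-\mathbf 1_{F_j}\|^2}{|F_j|}\le\delta^2,\qquad\big|\langle f_1,\mathbf 1\rangle-|F_1|\big|\le\delta|F_1|,\qquad\sum_{j\ge2}\frac{\langle f_j,\mathbf 1\rangle^2}{|F_j|}\le\delta^2|F_1| .
$$
*Then the projection $w$ of $\mathbf 1$ onto $\operatorname{span}\{f_j\}$ satisfies $\|w-\mathbf 1_{F_1}\|\le5\delta\sqrt{|F_1|}$.*

*Proof.* Let $\lambda=\sqrt{|F_1|}$, and let $\Phi$ have columns $f_j/\sqrt{|F_j|}$. By the first hypothesis, $\Phi$ is within $\delta$ in operator norm of a matrix with orthonormal columns. So its singular values are at least $1-\delta$, and $\|\Phi'\Phi-I\|\le2.1\delta$.

Since $f_1=\lambda\Phi e_1$, we get $\|\Phi'f_1-\lambda e_1\|\le2.1\delta\lambda$. Since $\Phi'w=\Phi'\mathbf 1$, the other two hypotheses give $\|\Phi'w-\lambda e_1\|\le\sqrt2\,\delta\lambda$. The vector $w-f_1$ lies in the range of $\Phi$, so $\|w-f_1\|\le3.6\,\delta\lambda/(1-\delta)\le4\delta\lambda$. Finally, $\|f_1-\mathbf 1_{F_1}\|\le\delta\lambda$. ∎

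We now define the block that dominates each expert's forecast. Regard the layers $X_0$ as level $0$, and give their members the label of their chain. Let $i=(b;a_1,\dots,a_\ell;c_{\ell+1},\dots,c_t)$ be in level $\ell\ge0$, let $1\le s\le t$, and put $k=\ell-s$. A star denotes a free coordinate.

- If $k\ge1$, let $D_i(s)$ be the set of level-$(k+1)$ experts $(b^{(k+1)};a_1,\dots,a_k,*;*,\dots,*,c_{\ell+1},\dots,c_t)$, where $b^{(k+1)}$ is $b$ with $b_{k+1}$ flipped. Its size is $2^{s-1}M_k$.
- If $k\le0$, let $D_i(s)$ be the union of the layers $X_{-k}$ of the chains $(b;*,\dots,*,c_{\ell+1},\dots,c_t)$. Its size is $2^\ell M_k$.

Call $k$ the *rank* of $D_i(s)$. Sets of different ranks are disjoint, and $M_k\le|D_i(s)|\le2^tM_k$. The set $D_i(s)$ is the same for all members of a team.

For $\ell\ge2$, the set $D_i(1)$ is the mirror team of $i$, and we write $\pi,\pi'$ for his parents. For $\ell=1$, the set $D_i(1)$ consists of the two layers linked to $i$, and we let $\pi,\pi'$ be one member of each. In both cases, for $s\ge2$,
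$$
D_i(s)=D_\pi(s-1)\sqcup D_{\pi'}(s-1). \tag{6}
$$

**Lemma 4.** *Let $\varepsilon_s=2^{5s-9t}$. For every expert $i$ in levels $0,\dots,t$ and every $1\le s\le t$,*
$$
\|w_i(s)-\mathbf 1_{D_i(s)}\|\le\varepsilon_s\sqrt{|D_i(s)|}.
$$
*In particular, $\big|p_i(s)-|D_i(s)|\big|\le3\varepsilon_s|D_i(s)|$.*

*Proof.* The second claim follows from the first, because $p_i(s)=\|w_i(s)\|^2$ and $\varepsilon_s\le2^{-4t}$.

For $s=1$, we have $w_i(1)=\mathbf 1_{N_i}$ and $D_i(1)\subseteq N_i$. The rest of $N_i$ has at most $3+M_\ell$ members if $\ell\ge1$, and $2M_0$ members if $\ell=0$. This is at most $4|D_i(1)|/K\le\varepsilon_1^2|D_i(1)|$.

Now let $s\ge2$, and assume the lemma for all earlier rounds. We treat $\ell\ge1$ first. References to the mirror team are omitted if $\ell=1$, and references to children and to $i^*$ are omitted if $\ell=t$.

*Step 1: reduction to averaged messages.* The neighbors of $i$, other than himself, form three classes: those in level $\ell-1$, the mirror team, and the children. The listed automorphisms that fix $i$ generate a group whose orbits on these neighbors are exactly these classes. By Lemma 1(iii), $w_i(s)$ is invariant under this group. Write it as a combination of $e_i$ and the neighbors' vectors $w_j(r)$ with $r<s$, and average over the group. This shows that $w_i(s)$ lies in the span of $e_i$ and the class averages of the $w_j(r)$. That span is contained in $V_i(s)$, so $w_i(s)$ is the projection of $\mathbf 1$ onto it.

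*Step 2: a nearly orthogonal spanning family.* Let $f^{\rm mir}_r$ and $f^{\rm chi}_r$ be the averages of $w_j(r)$ over the mirror team and over the children. Put $f^{\rm par}_1=\mathbf 1_{D_i(1)}$, and $f^{\rm par}_r=w_\pi(r-1)+w_{\pi'}(r-1)$ for $r\ge2$. Each of these is a multiple of a class average. For $\ell=1$, this uses the fact that members of a layer $X_0$ have the same weights from round $1$ on.

Let $i'$ be a member of the mirror team. Let $i^*$ be the other parent of the children of $i$, obtained by flipping $c_{\ell+1}$. The space in Step 1 is spanned by the following vectors $f$, each paired with a set $F$.

| Vector $f$ | Set $F$ | Range |
|---|---|---|
| $\mathbf 1_F$ | $\{i\}$; the children; $\{\pi,\pi'\}$ if $\ell\ge2$ | |
| $f^{\rm par}_r$ | $D_i(r)$ | $1\le r\le s$ |
| $f^{\rm mir}_1-e_i$ | $D_{i'}(1)\setminus\{i\}$ | |
| $f^{\rm mir}_r$ | $D_{i'}(r)$ | $2\le r\le s-1$ |
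| $f^{\rm chi}_1$ | the mirror team of the children | |
| $f^{\rm chi}_r-f^{\rm par}_{r-1}$ | $D_{i^*}(r-1)$ | $2\le r\le s-1$ |

These sets are pairwise disjoint. At a given rank, the sets of $i$ and $i'$ differ in $b_\ell$, and the set of $i^*$ differs from both in $c_{\ell+1}$. The children and their mirror team are the only sets in level $\ell+1$. Among the $D$-sets, only $D_{i'}(1)$, which is the team of $i$, contains $i$. For $\ell\ge2$, none contains $\pi$ or $\pi'$, because any $D$-set in level $\ell-1$ has $b_{\ell-1}$ flipped.

*Step 3: the hypotheses of Lemma 3.* Take $f_1=f^{\rm par}_s$, $F_1=D_i(s)$ and $\delta=4\varepsilon_{s-1}\le1/10$. Call $\|f-\mathbf 1_F\|/\sqrt{|F|}$ the error of a pair. The first row of the table and $f_1^{\rm par}$ have no error. By the induction hypothesis, (6) and the triangle inequality:

- $f^{\rm par}_{r+1}$ has error at most $\sqrt2\,\varepsilon_r$;
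- the vector built from $f^{\rm mir}_r$ has error at most $2\varepsilon_r$;
- $f^{\rm chi}_1$ has error at most $\varepsilon_1$;
- for $r\ge2$, every child $j$ has $D_j(r)=D_i(r-1)\sqcup D_{i^*}(r-1)$, so $f^{\rm chi}_r-f^{\rm par}_{r-1}$ has error at most $\sqrt2(\varepsilon_r+\varepsilon_{r-2})\le2\varepsilon_r$.

Each $r\in\{1,\dots,s-1\}$ thus accounts for at most three errors, each at most $2\varepsilon_r$. The squared errors sum to at most $12\sum_{r<s}\varepsilon_r^2\le\delta^2$. This is the first hypothesis.

The coordinate sum of $w_j(r)$ is $p_j(r)$, which is within a factor $1\pm3\varepsilon_r$ of $|D_j(r)|$. This gives the second hypothesis. It also gives $|\langle f,\mathbf 1\rangle|\le2|F|$ for every pair in the table.

For the third hypothesis, assign rank $\ell$ to the children and to their mirror team, each of which has $M_\ell$ members. Apart from $F_1$, $\{i\}$ and $\{\pi,\pi'\}$, all sets have rank greater than $\ell-s$, and there are at most three of each rank. Hence
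$$
\sum_{F\ne F_1}|F|\le3+\frac{3\cdot2^tM_{\ell-s}}{K-1}\le\frac{4\cdot2^t}{K}|F_1| .
$$
It follows that
$$
\sum_{F\ne F_1}\frac{\langle f,\mathbf 1\rangle^2}{|F|}\le16\cdot2^{-19t}|F_1|\le\delta^2|F_1| .
$$
Lemma 3 now bounds the error of $w_i(s)$ by $20\varepsilon_{s-1}\le\varepsilon_s$.

*Step 4: level $0$.* Let $i\in X_0$. By (4), and by averaging over permutations of $a_1$, the vector $w_i(s)$ is the projection of $\mathbf 1$ onto the span of the following vectors:

- $h_0,\dots,h_s$ and the indicator of the children, each paired with its support;
- $f^{\rm chi}_r-h_{r-1}$ for $1\le r\le s-1$, paired with layer $r-1$ of the chain obtained by flipping $c_1$.

The sets are disjoint. For a child $j$, the set $D_j(r)$ is the union of the layers $r-1$ of these two chains. So $f^{\rm chi}_r-h_{r-1}$ has error at most $2\varepsilon_r$, and its coordinate sum is at most $2|F|$ in absolute value. Take $f_1=h_s$ and $F_1=X_s=D_i(s)$, and assign rank $0$ to the children. All other sets have rank greater than $-s$, with at most three of each rank. The estimates of Step 3 therefore apply unchanged, which completes the induction. ∎
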